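# A Viscosity Hybrid Steepest Descent Method for Nonexpansive Mappings and Nonexpansive Semigroups on Wasserstein Spaces of Order 1 < p < ∞

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a system of equilibrium, variational inequality, and fixed point problems has no common solution, the natural target of a randomized method is a stationary law, that is, a fixed point of a mapping of probability measures. In this paper, we prove strong convergence of the viscosity hybrid steepest descent method for such mappings. Let $C$ be a closed convex subset of a separable, uniformly convex, and uniformly smooth Banach space, and let $1<p<\infty$. Let $\mathcal T$ be any nonexpansive self-mapping of the Wasserstein space $\mathcal P_p(C)$ with a bounded orbit. For a Lipschitz, strongly accretive descent field whose small steps preserve $C$, and under the classical step size conditions, the implicit and explicit schemes converge in the Wasserstein metric to the unique fixed point that solves a variational inequality. We assume neither compactness, nor asymptotic regularity, nor convexity of the fixed point set. Convergence can fail for $p=1$ and for $p=\infty$. Applications are given to nonexpansive semigroups and Markov kernels with a bounded orbit, and to possibly inconsistent systems on bounded convex subsets of a separable Hilbert space.

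## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, whose inner product and norm are written $\langle\cdot,\cdot\rangle$ and $|\cdot|$. Write $F(T)$ for the fixed point set of a mapping $T$. A bifunction $F$ on $C\times C$ and a mapping $A:C\to H$ determine the solution sets

$$\mathrm{EP}(F)=\{x\in C: F(x,y)\ge0,\ \forall y\in C\},\qquad \mathrm{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}.$$

For a nonexpansive mapping $T$ with a fixed point and a Lipschitz, strongly monotone mapping $g$, consider the schemes

$$z_\lambda=(I-\lambda g)Tz_\lambda,\qquad x_{n+1}=(I-\varepsilon_ng)Tx_n. \tag{1}$$

For $g(x)=x-u$, their strong convergence is due to Browder [2], Halpern [3], and Wittmann [4]. Reich [5] and Shioji and Takahashi [6] treated Banach spaces. In 2001, Yamada [7] allowed a general $g$ and showed that, for suitable steps, $x_n$ tends to the unique point of $\mathrm{VI}(F(T),g)$. In 2006, Marino and Xu [8] studied the viscosity form, which corresponds to $g=A-rf$ with $A$ strongly positive and $f$ a contraction.

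In 2013, Che and Pan [1] used these ideas to approximate a point of

$$\Theta=F(\Gamma)\cap\bigcap_{j=1}^\infty F(T_j)\cap\bigcap_{k=1}^M\mathrm{EP}(F_k)\cap\bigcap_{i=1}^N\mathrm{VI}(C,A_i), \tag{2}$$

where $\Gamma$ is a nonexpansive semigroup and the $T_j$ are strict pseudocontractions. Their theorem needs $\Theta\ne\emptyset$, which is a fragile requirement. Their hypotheses make every $A_i$ strongly monotone, so $\Theta$ has at most one point. If $C=H$ and $N\geq2$, adding any nonzero constant to $A_1$ destroys a common solution.

The estimate in [1, Lemma 15] suggests what remains when $\Theta$ is empty. Under its hypotheses, with weights $w_i$, one has

$$\sum_i w_i\,|(I-\alpha A_i)x-(I-\alpha A_i)y|^2\le|x-y|^2 .$$

Thus a step with a randomly drawn $A_i$ acts nonexpansively on probability laws, whether or not there is a common solution. This leads us to ask whether the theory of (1) holds for nonexpansive mappings of laws.

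Let now $C$ be a nonempty closed convex subset of a separable, uniformly convex, and uniformly smooth real Banach space $(B,|\cdot|)$, and let $1<p<\infty$. We regard $E=L^p([0,1];B)$, with norm $\|\cdot\|$, as a space of random variables. Its $C$-valued elements form the set $E_C$, its normalized duality mapping is $J$, and the law of $X$ is $[X]$. The Wasserstein space is $\mathcal P_p(C)=\{[X]:X\in E_C\}$ with the metric

$$W(\mu,\nu)=W_p(\mu,\nu)=\inf\{\|X-Y\|:[X]=\mu,\ [Y]=\nu\}. \tag{3}$$

A pair attaining the infimum is called an *optimal pair* for $(\mu,\nu)$.

**Definition 1.** A self-mapping $\mathcal T$ of $\mathcal P_p(C)$ is *nonexpansive* if $W(\mathcal T\mu,\mathcal T\nu)\le W(\mu,\nu)$ for all $\mu,\nu$. A family $\{\mathcal T(s):s\ge0\}$ of such mappings is a *nonexpansive semigroup* if $\mathcal T(0)=I$, $\mathcal T(s+t)=\mathcal T(s)\mathcal T(t)$, and every orbit is continuous.

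Examples come from Markov kernels (Theorem 14) and from Wasserstein gradient flows, such as Fokker–Planck equations with convex potentials [15].

**Definition 2.** A *descent field* is a function $g:C\times\mathcal P_p(C)\to B$, Borel in the first variable, such that $GX:=g(X,[X])$ maps $E_C$ into $E$ and the following hold for some $L,\eta,\varepsilon_*>0$ and all $X,Y\in E_C$:

(G1) $\|GX-GY\|\le L\|X-Y\|$;

(G2) $\langle GX-GY,J(X-Y)\rangle\ge\eta\|X-Y\|^2$;

(G3) $X-\varepsilon GX\in E_C$ for $0\le\varepsilon\le\varepsilon_*$.

The corresponding descent step on laws is $\Phi_\varepsilon[X]=[X-\varepsilon GX]$.

**Remark 3.** Every Lipschitz, strongly accretive $g:C\to B$ satisfies (G1) and (G2), by (6) below. Condition (G3) holds if $C=B$, and also if $g=I-f$ with $f:C\to C$. Law-dependent fields described through their action on random variables are studied in [18].

The counterparts of (1) are

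$$\pi_\lambda=\Phi_\lambda\mathcal T\pi_\lambda,\qquad \mu_{n+1}=\Phi_{\varepsilon_n}\mathcal T\mu_n. \tag{4}$$

The associated variational inequality problem is to find $\nu^*\in F(\mathcal T)$ such that, for every $\nu\in F(\mathcal T)$,

$$\langle GZ,J(Y-Z)\rangle\ge0\quad\text{for some optimal pair }(Z,Y)\text{ for }(\nu^*,\nu). \tag{5}$$

Saejung [9] and Piątek [10] proved convergence of Halpern's scheme in CAT(0) and CAT($\kappa$) spaces. Their results do not apply here, because $\mathcal P_2(\mathbb R^2)$ is not even locally uniquely geodesic.

In 2021, Naldi and Savaré [12] established the Opial property of $\mathcal P_2(H)$. They deduced that bounded orbits of nonexpansive, asymptotically regular mappings converge weakly to fixed points. Bërdëllima and Steidl [13] studied quasi $\alpha$-firmly nonexpansive mappings of $\mathcal P_2(\mathbb R^d)$. Hermer, Luke, and Sturm [11] proposed invariant laws as the solutions of inconsistent problems. They proved convergence in distribution for random averaged mappings of $\mathbb R^d$ that have an invariant law.

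In 2026, Boţ, Domínguez Corella, and Lê [14] studied decay rates for Tikhonov regularized flows and a Halpern-type algorithm in $\mathcal P_2(\mathbb R^d)$. Their nonexpansive operators act by push-forward, $\mu\mapsto(B_\mu)_\#\mu$.

In this paper, we treat an arbitrary nonexpansive $\mathcal T$ with a bounded orbit. We show that (5) has exactly one solution and that both schemes in (4) converge to it in $W_p$, the explicit one under the classical step size conditions (Theorem 11). Starting from Dirac masses recovers the convergence theorems for (1) in $B$. The range $1<p<\infty$ is exact within $[1,\infty]$ (Theorem 16).

Two obstacles separate this result from the classical one. First, $\mathcal T$ need not be induced by any Lipschitz mapping of $E$ (Example 17). Second, $F(\mathcal T)$ need not be convex, and the inequality in (5) may fail for other optimal pairs (Example 18). So the usual one-step estimate of the distance to the solution is unavailable. Instead, we insert a midpoint between the iterate and the solution and let $\mathcal T$ transport it through a block of iterations. This midpoint forces the couplings at its two sides to be compatible.

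## 2. Preliminaries

Unless stated otherwise, $B$, $C$, $p$, and $E$ are as in the paragraph containing (3), and $g$ is a descent field. Narrow convergence means convergence against bounded continuous functions. Sums and integrals of measures are mixtures. Every Borel probability measure on a Polish space is the law of a random variable on $[0,1]$, so all the couplings below can be realized in $E$.

**Lemma 4** (see [15, Chapters 5 and 7] and [16, Chapters 4 and 6]). *The following hold for $1\le p<\infty$.*

(1) *$\mathcal P_p(C)$ is complete, and optimal pairs exist.*

(2) *Two couplings with a common marginal can be glued: they are the laws of $(X,Y)$ and $(Y,Z)$ for a single triple $(X,Y,Z)$.*

(3) *A subset of $\mathcal P_p(C)$ is relatively compact if and only if it is tight and has uniformly integrable $p$th moments. Convergence in $W_p$ is equivalent to narrow convergence together with convergence of the $p$th moments.*

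(4) *For measurable families of laws and a probability measure $m$,*

$$W\Big(\int\mu_s\,dm,\int\nu_s\,dm\Big)^p\le\int W(\mu_s,\nu_s)^p\,dm .$$

In particular, for fixed $\nu,\nu'$ the set

$$K(\nu,\nu')=\{[(Z+Z')/2]:[Z]=\nu,\ [Z']=\nu'\}$$

is relatively compact. If $(Z,Z')$ is optimal, then $[(Z+Z')/2]$ is a *midpoint* of $\nu$ and $\nu'$: its distance from each is $W(\nu,\nu')/2$.

**Lemma 5** (see [21, 22]). *The space $E$ is uniformly convex and uniformly smooth. Consequently, the following hold.*

(1) *For $R,\delta>0$ there is $\kappa>0$ such that $\|U\|,\|V\|\le R$ and $\|U-V\|\ge\delta$ imply*
$$\|(U+V)/2\|\le\max\{\|U\|,\|V\|\}-\kappa.$$

(2) *$J$ is single-valued and uniformly continuous on bounded sets, and $J(tU)=tJU$ for real $t$.*

(3) *For $R>0$ there is a nondecreasing function $\omega_R$ with $\omega_R(0+)=0$ such that*
$$\|U-\varepsilon V\|^2\le\|U\|^2-2\varepsilon\langle V,JU\rangle+\varepsilon\omega_R(\varepsilon)\qquad(\|U\|,\|V\|\le R,\ \varepsilon>0).$$

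If $j$ is the normalized duality mapping of $B$, then for $U\ne0$

$$\langle V,JU\rangle=\|U\|^{2-p}\,\mathbb E\big[|U|^{p-2}\langle V,jU\rangle\big], \tag{6}$$

where the integrand is zero on $\{U=0\}$. Hence $\langle GX,J(X-Y)\rangle$ depends only on the joint law of $(X,Y)$. We also write $|G|(\mu)=\|GX\|$ when $[X]=\mu$. By (G1), $|G|$ is bounded on bounded sets.

For the application to (2), a bifunction $F:C\times C\to\mathbb R$ is required to satisfy the usual conditions:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 6** (see [23]). *Let $C\subset H$, and let $F$ satisfy (A1)–(A4). For each $x\in H$ there is a unique $z=J^Fx\in C$ with $F(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $J^F$ is firmly nonexpansive, and its fixed point set is $\mathrm{EP}(F)$.*

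## 3. Main Results

We begin with four lemmas. The first describes a single descent step.

**Lemma 7.** *Put $\tau=\eta/2$. There is $\bar\varepsilon\in(0,\min\{\varepsilon_*,1/\eta\}]$ such that, for $0<\varepsilon\le\bar\varepsilon$,*

$$W(\Phi_\varepsilon\mu,\Phi_\varepsilon\nu)\le(1-\tau\varepsilon)W(\mu,\nu),\qquad W(\Phi_\varepsilon\mu,\mu)\le\varepsilon|G|(\mu). \tag{7}$$

*Moreover, let $\mathcal T$ be nonexpansive, and let $(X,Y)$ be any optimal pair for $(\mathcal T\mu,\mathcal T\sigma)$ with $\|X-Y\|,\|GX\|\le R$. Then*

$$W(\Phi_\varepsilon\mathcal T\mu,\mathcal T\sigma)^2\le W(\mu,\sigma)^2-2\varepsilon\langle GX,J(X-Y)\rangle+\varepsilon\omega_R(\varepsilon). \tag{8}$$

*Proof.* Choose $\bar\varepsilon$ with $\omega_{1+L}(\bar\varepsilon)\le\eta$. For $X\ne Y$, put $U=(X-Y)/\|X-Y\|$ and $V=(GX-GY)/\|X-Y\|$. Lemma 5(3) gives

$$\|U-\varepsilon V\|^2\le1-\eta\varepsilon\le(1-\tau\varepsilon)^2.$$

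Applied to an optimal pair, this proves the first part of (7). The second part follows from the coupling $(X-\varepsilon GX,X)$.

The left side of (8) is at most $\|X-Y-\varepsilon GX\|^2$, and $\|X-Y\|\le W(\mu,\sigma)$. Thus (8) also follows from Lemma 5(3). □

The next lemma carries Edelstein's asymptotic center [19] over to $\mathcal P_p(C)$. As in the generalized geodesics of [15], we interpolate through a common base measure. Here the base varies with $n$.

**Lemma 8.** *Let $\{\mu_n\}$ be bounded in $\mathcal P_p(C)$, and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. Then $\rho(\nu)=\lim_{\mathcal U}W(\mu_n,\nu)$ has exactly one minimizer.*

*Proof.* Put $\rho_0=\inf\rho$. Suppose that $\rho(\nu),\rho(\nu')\le\rho_0+1$ and $W(\nu,\nu')\ge\delta>0$. By gluing, choose triples such that $(X_n,Z_n)$ is optimal for $(\mu_n,\nu)$ and $(X_n,Z_n')$ is optimal for $(\mu_n,\nu')$. Then $\|Z_n-Z_n'\|\ge\delta$.

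The laws $[(Z_n+Z_n')/2]$ lie in $K(\nu,\nu')$, so they converge along $\mathcal U$ to some $\sigma\in\mathcal P_p(C)$. With $\kappa$ given by Lemma 5(1) for $\rho_0+2$ and $\delta$, we obtain

$$\rho_0\le\rho(\sigma)\le\lim_{\mathcal U}\Big\|X_n-\frac{Z_n+Z_n'}2\Big\|\le\max\{\rho(\nu),\rho(\nu')\}-\kappa .$$

Hence every minimizing sequence is Cauchy, and there is at most one minimizer. Since $\rho$ is continuous and $\mathcal P_p(C)$ is complete, a minimizer exists. □

**Lemma 9.** *If $\mathcal T$ is nonexpansive, then any two of its fixed points have a midpoint in $F(\mathcal T)$.*

*Proof.* Let $\nu,\nu'\in F(\mathcal T)$ and $d=W(\nu,\nu')$. Their set of midpoints is

$$\mathcal K=\{\sigma:W(\sigma,\nu)\le d/2,\ W(\sigma,\nu')\le d/2\}.$$

It is nonempty, closed, and invariant under $\mathcal T$. By Lemma 4(4), it is convex under mixtures.

For $\sigma\in\mathcal K$, glue optimal pairs $(Z,Y)$ for $(\nu,\sigma)$ and $(Y,Z')$ for $(\sigma,\nu')$. Then $\|Z-Y\|,\|Y-Z'\|\le\|Z-Z'\|/2$, so $Y=(Z+Z')/2$ by Lemma 5(1). Thus $\mathcal K\subset K(\nu,\nu')$, and $\mathcal K$ is compact.

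The metric and narrow topologies therefore agree on $\mathcal K$. So $\mathcal T$ is a continuous self-mapping of a compact convex subset of the locally convex space of finite signed measures. The Schauder–Tychonoff theorem gives a fixed point in $\mathcal K$. □

**Lemma 10.** *For $R,\delta>0$ there is $\kappa>0$ with the following property. If $X,Y,Z\in E_C$ have norms at most $R$ and*

$$\|X-Z\|\ge\delta,\qquad\max\{\|X-Y\|,\|Z-Y\|\}\le\tfrac12\|X-Z\|+\kappa,$$

*then*

$$\langle GX,J(X-Y)\rangle+\langle GZ,J(Z-Y)\rangle\ge\eta\delta^2/4. \tag{9}$$

*Proof.* If $Y$ is replaced by $Y_0=(X+Z)/2$, the left side of (9) becomes

$$\tfrac12\langle GX-GZ,J(X-Z)\rangle\ge\eta\delta^2/2.$$

Apply Lemma 5(1) to $U=X-Y$ and $V=Y-Z$, for which $U-V=2(Y_0-Y)$. It shows that $\|Y-Y_0\|$ is uniformly small when $\kappa$ is small. Since $G$ is bounded and $J$ is uniformly continuous on bounded sets, (9) follows. □

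We can now prove the main theorem.

**Theorem 11.** *Let $C$ be a nonempty closed convex subset of a separable, uniformly convex, and uniformly smooth Banach space, let $1<p<\infty$, and let $g$ be a descent field. Let $\mathcal T:\mathcal P_p(C)\to\mathcal P_p(C)$ be nonexpansive and have a bounded orbit. Let $\{\varepsilon_n\}\subset(0,\varepsilon_*]$ satisfy the following conditions:*

(i) *$\varepsilon_n\to0$ and $\sum_n\varepsilon_n=\infty$;*

(ii) *either $\sum_n|\varepsilon_{n+1}-\varepsilon_n|<\infty$ or $\varepsilon_{n+1}/\varepsilon_n\to1$.*

*Then $F(\mathcal T)\neq\emptyset$, and problem (5) has a unique solution $\nu^*$. For every $\mu_1\in\mathcal P_p(C)$, the schemes (4) satisfy*

$$\lim_{\lambda\downarrow0}W_p(\pi_\lambda,\nu^*)=0,\qquad\lim_{n\to\infty}W_p(\mu_n,\nu^*)=0 .$$

*Proof.* By (7) and the contraction principle, $\pi_\lambda$ exists and is unique for $0<\lambda\le\bar\varepsilon$. After discarding finitely many terms, we may assume $\varepsilon_n\le\bar\varepsilon$. The proof has five steps.

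*Step 1. The family $\{\pi_\lambda\}$ is bounded, and $W(\pi_\lambda,\mathcal T\pi_\lambda)\to0$ as $\lambda\downarrow0$.*

Let $\{\sigma_k\}$ be a bounded orbit of $\mathcal T$, and put $K_0=\sup_k|G|(\sigma_k)$. By (7),

$$W(\pi_\lambda,\sigma_{k+1})\le W(\Phi_\lambda\mathcal T\pi_\lambda,\Phi_\lambda\mathcal T\sigma_k)+\lambda K_0\le(1-\tau\lambda)W(\pi_\lambda,\sigma_k)+\lambda K_0 .$$

Hence $\limsup_kW(\pi_\lambda,\sigma_k)\le K_0/\tau$ for every $\lambda$. It follows that $\{\pi_\lambda\}$ and $\{\mathcal T\pi_\lambda\}$ are bounded. Therefore $W(\pi_\lambda,\mathcal T\pi_\lambda)\le\lambda|G|(\mathcal T\pi_\lambda)\to0$.

*Step 2. If $\lambda_n\to0$, a subsequence of $\{\pi_{\lambda_n}\}$ converges to a solution of (5).*

We adapt the minimization argument of [5, 20]. By Step 1,

$$\rho(\nu):=\lim_{\mathcal U}W(\pi_{\lambda_n},\nu)=\lim_{\mathcal U}W(\mathcal T\pi_{\lambda_n},\nu).$$

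Thus $\rho(\mathcal T\nu)\le\rho(\nu)$, and the unique minimizer $\bar\nu$ given by Lemma 8 is a fixed point.

Let $\nu\in F(\mathcal T)$, and let $(X_n,Y_n)$ be optimal for $(\mathcal T\pi_{\lambda_n},\nu)$. In (8), take $\mu=\pi_{\lambda_n}$, $\sigma=\nu$, and $\varepsilon=\lambda_n$. The squared distances cancel, so for a sufficiently large $R$,

$$\langle GX_n,J(X_n-Y_n)\rangle\le\tfrac12\omega_R(\lambda_n). \tag{10}$$

First take $\nu=\bar\nu$. For $0<t\le\bar\varepsilon$, the law of $Y_n-tGY_n$ is $\Phi_t\bar\nu$ for every $n$. Hence

$$\begin{aligned}\rho(\bar\nu)^2\le\rho(\Phi_t\bar\nu)^2&\le\lim_{\mathcal U}\|X_n-Y_n+tGY_n\|^2\\&\le\rho(\bar\nu)^2+2t\lim_{\mathcal U}\langle GY_n,J(X_n-Y_n)\rangle+t\omega_R(t).\end{aligned}$$

Dividing by $t$ and letting $t\downarrow0$ gives $\lim_{\mathcal U}\langle GY_n,J(X_n-Y_n)\rangle\ge0$. Together with (10) and (G2), this yields

$$\eta\rho(\bar\nu)^2\le\lim_{\mathcal U}\langle GX_n-GY_n,J(X_n-Y_n)\rangle\le0 .$$

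So, along a subsequence, both $\pi_{\lambda_n}$ and $\mathcal T\pi_{\lambda_n}$ converge to $\bar\nu$.

Now let $\nu\in F(\mathcal T)$ be arbitrary. Along that subsequence, the joint laws of $(X_n,Y_n)$ are tight and have uniformly integrable $p$th moments. By the theorems of Skorokhod and Vitali, a further subsequence can be realized so that $(X_n,Y_n)\to(Z,Y)$ in $E\times E$. The limit is an optimal pair for $(\bar\nu,\nu)$, and (10) gives $\langle GZ,J(Y-Z)\rangle\ge0$. Thus $\bar\nu$ solves (5).

*Step 3. The solution of (5) is unique.*

Suppose that $\nu,\nu'$ are solutions with $d=W(\nu,\nu')>0$. By Lemma 9, they have a midpoint $\sigma\in F(\mathcal T)$. Test both variational inequalities against $\sigma$, and glue the two resulting optimal pairs. We obtain $X,Y,Z$ with laws $\nu,\sigma,\nu'$ such that

$$\|X-Y\|=\|Z-Y\|=d/2\le\|X-Z\|/2,$$

while both terms on the left of (9) are nonpositive. This contradicts Lemma 10 with $\delta=d$.

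Denote the solution by $\nu^*$. Step 2 now shows that $\pi_\lambda\to\nu^*$.

*Step 4. Away from $\nu^*$, the explicit scheme makes a definite gain on every late block of indices.*

Put $d_n=W(\mu_n,\nu^*)$. By (7),

$$d_{n+1}\le(1-\tau\varepsilon_n)d_n+\varepsilon_n|G|(\nu^*),$$

so $\{d_n\}$ is bounded. Choose a closed ball $\mathcal B$ with center $\nu^*$ and radius $D>0$ that contains all $\mu_n$ and all $\pi_\lambda$. It is invariant under $\mathcal T$. Choose $R>0$ such that $2\|X\|\le R$ and $\|GX\|\le R$ whenever $[X]\in\mathcal B$. Then

$$d_{n+1}\le W(\mathcal T\mu_n,\nu^*)+R\varepsilon_n\le d_n+R\varepsilon_n. \tag{11}$$

Fix $\delta>0$, take $\kappa$ from Lemma 10, and set

$$c=\frac{\eta\delta^2}4,\qquad\theta=\frac{\min\{\delta,\kappa\}}{4R},\qquad\gamma=\min\Big\{R\theta,\frac{c\theta}{2D}\Big\}.$$

By Step 3, we can fix $\lambda$ so that $\pi=\pi_\lambda$ satisfies

$$W(\pi,\nu^*)\le R\theta,\qquad\omega_R(\lambda)\le c/2. \tag{12}$$

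By (i), a tail of the integers splits into consecutive blocks $[m,m')$ with

$$\theta\le\sum_{m\le k<m'}\varepsilon_k\le2\theta .$$

We claim that, on all sufficiently late blocks,

$$d_m\ge2\delta\quad\Longrightarrow\quad d_{m'}\le d_m-\gamma. \tag{13}$$

Write $d=d_m\ge2\delta$. If $W(\mathcal T\mu_k,\nu^*)\le d-3R\theta$ for some $k$ in the block, then (11) gives $d_{m'}\le d-R\theta$, as required. We may therefore assume that

$$W(\mathcal T\mu_k,\nu^*)>d-3R\theta\qquad(m\le k<m'). \tag{14}$$

Let $\sigma_m$ now denote any midpoint of $\mu_m$ and $\nu^*$, and put

$$\sigma_{k+1}=\mathcal T\sigma_k,\qquad a_k=W(\mu_k,\sigma_k),\qquad b_k=W(\pi,\sigma_k).$$

We have $a_m=d/2$ and $a_{k+1}\le a_k+R\varepsilon_k$. Since $\nu^*$ is fixed, for $m\le k\le m'$ we get

$$W(\sigma_k,\nu^*)\le\frac d2,\qquad a_k\le\frac d2+2R\theta,\qquad b_k\le\frac d2+R\theta. \tag{15}$$

In particular, $\sigma_k\in\mathcal B$ and $b_k\le R$.

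For $m\le k<m'$, choose $X_k,Y_k,Z_k$ with laws $\mathcal T\mu_k,\mathcal T\sigma_k,\mathcal T\pi$ such that both $(X_k,Y_k)$ and $(Z_k,Y_k)$ are optimal. By (12) and (14),

$$\|X_k-Z_k\|\ge W(\mathcal T\mu_k,\nu^*)-W(\mathcal T\pi,\nu^*)\ge d-4R\theta\ge\delta .$$

By (15),

$$\max\{\|X_k-Y_k\|,\|Z_k-Y_k\|\}\le\frac d2+2R\theta\le\frac12\|X_k-Z_k\|+\kappa .$$

Lemma 10 therefore gives $u_k+v_k\ge c$, where

$$u_k=\langle GX_k,J(X_k-Y_k)\rangle,\qquad v_k=\langle GZ_k,J(Z_k-Y_k)\rangle .$$

As in [6], the implicit scheme serves as a comparison. Applying (8) once to $\mu_k$ and once to $\pi=\Phi_\lambda\mathcal T\pi$, we find

$$\begin{aligned}a_{k+1}^2&\le a_k^2-2\varepsilon_ku_k+\varepsilon_k\omega_R(\varepsilon_k),\\ b_{k+1}^2&\le b_k^2-2\lambda v_k+\lambda\omega_R(\lambda).\end{aligned}$$

On late blocks, $\varepsilon_k\le\lambda$. Multiply the second inequality by $\varepsilon_k/\lambda$, add it to the first, and use (12). This gives

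$$a_{k+1}^2-a_k^2\le-c\varepsilon_k+\frac{\varepsilon_k}\lambda\,(b_k^2-b_{k+1}^2).$$

Summation by parts over the block yields

$$a_{m'}^2\le\frac{d^2}4-c\theta+\frac{R^2}\lambda\Big(\varepsilon_m+\sum_{m\le k<m'}|\varepsilon_{k+1}-\varepsilon_k|\Big). \tag{16}$$

The expression in parentheses tends to zero as $m\to\infty$. This is clear under the first alternative of (ii). Under the second, the sum is at most $2\theta\sup_{k\ge m}|\varepsilon_{k+1}/\varepsilon_k-1|$.

Since $\lambda$ is fixed, (16) gives $a_{m'}^2\le d^2/4-c\theta/2$ on all late blocks. Hence $a_{m'}\le d/2-c\theta/(2d)$. By (15),

$$d_{m'}\le a_{m'}+\frac d2\le d-\frac{c\theta}{2D},$$

which proves (13).

*Step 5. The sequence $\{\mu_n\}$ converges to $\nu^*$.*

By (11) and (13), every late block satisfies

$$d_{m'}\le\max\{d_m-\gamma,\ 2\delta+2R\theta\}.$$

Thus the values at the beginnings of the blocks are eventually at most $2\delta+2R\theta$. Applying (11) inside the blocks gives

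$$\limsup_{n\to\infty}d_n\le2\delta+4R\theta\le3\delta.$$

Since $\delta>0$ was arbitrary, $d_n\to0$. □

**Remark 12.** (a) Suppose that $B=H$, $p=2$, and $g=\nabla\varphi$. Then (5) and strong convexity give

$$\int\varphi\,d\nu\ge\int\varphi\,d\nu^*+\frac\eta2W(\nu,\nu^*)^2\qquad(\nu\in F(\mathcal T)).$$

So $\nu^*$ is the unique minimizer of $\int\varphi\,d\nu$ over $F(\mathcal T)$.

(b) The argument of Sabach and Shtern [25] also gives a residual rate. Let $\varepsilon_n=2/(\tau n)$ for large $n$, and put $e_n=W(\mu_{n+1},\mu_n)$. Then $e_n\le(1-\tau\varepsilon_n)e_{n-1}+R|\varepsilon_n-\varepsilon_{n-1}|$, that is,

$$n(n-1)e_n\le(n-1)(n-2)e_{n-1}+2R/\tau.$$

Hence $W(\mu_n,\mathcal T\mu_n)\le e_n+R\varepsilon_n=O(1/n)$.

For a semigroup, we read the integral mean used in [1] as a mixture. One fixed averaging time suffices. Related characterizations of common fixed points in Banach spaces are due to Suzuki; see, for example, [24].

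**Theorem 13.** *Let $C,p,g$, and $\{\varepsilon_n\}$ be as in Theorem 11. Let $\Gamma=\{\mathcal T(s)\}$ be a nonexpansive semigroup on $\mathcal P_p(C)$ with a bounded orbit, and let $t>0$. Then its common fixed point set $F(\Gamma)$ is nonempty. From any initial law in $\mathcal P_p(C)$, the sequence*

$$\mu_{n+1}=\Phi_{\varepsilon_n}\Big(\frac1t\int_0^t\mathcal T(s)\mu_n\,ds\Big)$$

*converges in $W_p$ to the unique solution of (5) with $F(\Gamma)$ in place of $F(\mathcal T)$.*

*Proof.* The mapping $\mathcal M\mu=t^{-1}\int_0^t\mathcal T(s)\mu\,ds$ is nonexpansive by Lemma 4(4). Let the $\Gamma$-orbit of $\sigma$ have diameter $D$. Induction and Lemma 4(4) give $W(\mathcal M^k\sigma,\mathcal T(s)\sigma)\le D$ for $s\ge kt$. Thus $\mathcal M$ has a bounded orbit.

Clearly $F(\Gamma)\subset F(\mathcal M)$. Conversely, let $\mathcal M\mu=\mu$, and put $\chi(h)=W(\mu,\mathcal T(h)\mu)^p$. For $0\le h\le t$,

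$$\chi(h)\le\frac1t\int_0^tW(\mathcal T(s)\mu,\mathcal T(h)\mu)^p\,ds\le\frac1t\int_0^t\chi(|s-h|)\,ds .$$

Take $h$ to maximize $\chi$ on $[0,t]$. Since $\chi$ is continuous and $\chi(0)=0$, the last mean is strictly less than $\chi(h)$ unless $\chi(h)=0$. Hence $\chi=0$ on $[0,t]$, and so $\mu\in F(\Gamma)$. Now apply Theorem 11 to $\mathcal M$. □

For Markov kernels, the method can be run on a single trajectory. Condition (17) below is the $W_p$ form of nonnegative coarse Ricci curvature [17].

**Theorem 14.** *Let $C,p,g$, and $\{\varepsilon_n\}$ be as in Theorem 11, with $g$ independent of the law. Let $Q$ be a Markov kernel on $C$ such that $Q_x\in\mathcal P_p(C)$ and*

$$W_p(Q_x,Q_y)\le|x-y|\qquad(x,y\in C). \tag{17}$$

*Assume that some Markov chain with kernel $Q$ has bounded $p$th moments. Starting from $x_1\in C$, draw $y_n$ with conditional law $Q_{x_n}$ given the past, and put*

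$$x_{n+1}=y_n-\varepsilon_ng(y_n).$$

*Then $[x_n]$ converges in $W_p$ to the invariant law $\nu^*$ that solves (5) for $\mathcal T\mu=\int Q_x\,d\mu(x)$. If, in addition, $p\ge2$ and $\varepsilon_n=\varepsilon_1n^{-a}$ with $0<a<1$, then almost surely*

$$W_1\Big(\frac1n\sum_{k=1}^n\delta_{x_k},\nu^*\Big)\to0,\qquad\Big|\frac1n\sum_{k=1}^nx_k-\int x\,d\nu^*(x)\Big|\to0. \tag{18}$$

*Proof.* By (17) and Lemma 4(4), $\mathcal T$ is a nonexpansive self-mapping of $\mathcal P_p(C)$. The laws $[x_n]$ satisfy (4), so Theorem 11 proves the first assertion.

For (18), we ignore the finitely many indices with $\varepsilon_k>\bar\varepsilon$. Let $h\ge0$ be 1-Lipschitz on $C$. By (7) and (17), for $i\le k\le n$ the conditional expectation of $h(x_k)$ given $x_i$ is a function of $x_i$ with Lipschitz constant at most $(1-\tau\varepsilon_n)^{k-i}$. The second moments of the $x_i$ are bounded, so for some constant $K_1$,

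$$|\operatorname{Cov}(h(x_i),h(x_k))|\le K_1(1-\tau\varepsilon_n)^{k-i}.$$

Therefore $n^{-1}\sum_{k\le n}h(x_k)$ has variance $O(n^{a-1})$. Its expectation tends to $\int h\,d\nu^*$.

Choose an integer $l$ with $l(1-a)>1$. Chebyshev's inequality and the Borel–Cantelli lemma give almost sure convergence along $n=i^l$. Since $h\ge0$ and $(i+1)^l/i^l\to1$, the whole sequence converges almost surely.

Apply this to $h=|\cdot|$ and to a countable family of nonnegative bounded Lipschitz functions that determines narrow convergence. Lemma 4(3) gives the first limit in (18). The second follows because the barycenter is 1-Lipschitz for $W_1$. □

We return to the system (2), with $C$ a nonempty closed convex subset of a separable Hilbert space $H$ and $P_C$ the metric projection. Let $F_1,\dots,F_M$ satisfy (A1)–(A4), and let $\Gamma=\{T(s)\}$ be a nonexpansive semigroup on $C$ with continuous orbits. Let $T_j:C\to C$ be $k_j$-strictly pseudocontractive, that is, $0\le k_j<1$ and

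$$|T_jx-T_jy|^2\le|x-y|^2+k_j|(I-T_j)x-(I-T_j)y|^2 .$$

Let $w_i>0$ with $\sum_iw_i=1$. Suppose that $A_1,\dots,A_N:C\to H$ satisfy, for some $\alpha_0>0$,

$$2\sum_iw_i\langle A_ix-A_iy,x-y\rangle\ge\alpha_0\sum_iw_i|A_ix-A_iy|^2\qquad(x,y\in C). \tag{19}$$

The $\omega_i$-Lipschitz, relaxed $(u_i,v_i)$-cocoercive mappings of [1] satisfy (19) with $\alpha_0=2\sum_iw_i(v_i-u_i\omega_i^2)/\sum_iw_i\omega_i^2$. In general, (19) does not force the individual $A_i$ to be monotone.

Fix $0<\alpha<\alpha_0$ and $0<\beta_j<1-k_j$. Form a random mapping $S:C\to C$ by choosing one of the following options, where every option (including every $k$ and every $j$) has a fixed positive probability:

- $J^{F_k}$, for $1\le k\le M$;
- $(1-\beta_j)I+\beta_jT_j$, for $j\ge1$;
- $\frac12(I+T(s))$, with $s$ drawn uniformly from $[0,1]$;
- $P_C(I-\alpha A_i)$, with $i$ drawn according to the weights $w_i$.

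**Theorem 15.** *In this setting, assume that $C$ is bounded or that $\Theta\ne\emptyset$. Let $A$ be a bounded linear operator with $\langle Ax,x\rangle\ge\bar\gamma|x|^2$, let $f:H\to H$ be a contraction with constant $\ell\in(0,1)$, and let $0<r<\bar\gamma/\ell$. Let $S_n$ be independent copies of $S$, let $\varepsilon_n>0$ satisfy (i) and (ii), and define*

$$x_1\in H,\qquad y_n=S_nP_Cx_n,\qquad x_{n+1}=\varepsilon_nrf(y_n)+(I-\varepsilon_nA)y_n .$$

*Then the conclusions of Theorem 14 hold on $\mathcal P_2(H)$, with $g=A-rf$ and $Q_x=[SP_Cx]$. If $\Theta\ne\emptyset$, then $\nu^*=\delta_z$, where $z$ is the unique point of $\mathrm{VI}(\Theta,A-rf)$, and hence $\mathbb E|x_n-z|^2\to0$.*

*Proof.* Each mapping $V$ of the first three types satisfies

$$|Vx-Vy|^2\le|x-y|^2-c_V|(I-V)x-(I-V)y|^2 \tag{20}$$

with $c_V>0$. Indeed, $c_V=1$ for the first and third types, and $c_V=(1-k_j-\beta_j)/\beta_j$ for the second.

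For the fourth type, put $V_i=P_C(I-\alpha A_i)$ and $D_i=A_ix-A_iy$. Firm nonexpansiveness of $P_C$ and (19) give

$$\begin{aligned}\sum_iw_i|V_ix-V_iy|^2\le{}&|x-y|^2-\alpha(\alpha_0-\alpha)\sum_iw_i|D_i|^2\\&-\sum_iw_i|(I-V_i)x-(I-V_i)y-\alpha D_i|^2 .\end{aligned} \tag{21}$$

Hence $\mathbb E|Sx-Sy|^2\le|x-y|^2$, and (17) holds. Either assumption in the theorem supplies a chain with bounded second moments. The mapping $g$ is Lipschitz and $(\bar\gamma-r\ell)$-strongly monotone, so Theorem 14 applies.

Suppose now that $q\in\Theta$. Taking $y=q$ in (20) and (21), we see that for $x\in C$,

$$\mathbb E|Sx-q|^2\le|x-q|^2,\quad\text{with equality only if }x\in\Theta. \tag{22}$$

Here we used that $T(s)x=x$ for almost all $s\in[0,1]$ implies $x\in F(\Gamma)$. By (22) and Jensen's inequality, $\Theta$ is the fixed point set of the nonexpansive mapping $x\mapsto\mathbb E\,Sx$. Thus $\Theta$ is closed and convex, and $z$ is well defined.

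Every invariant law in $\mathcal P_2(H)$ is concentrated on $C$. Integrating (22) shows that it is concentrated on $\Theta$. Consequently $\delta_z$ solves (5), and uniqueness gives $\nu^*=\delta_z$. □

We next show that neither endpoint of the range of $p$ can be included. For $p=\infty$, the distance (3) is taken between laws with bounded support.

**Theorem 16.** *Let $p=1$ and $C=\mathbb R^2$, or let $p=\infty$ and $C=\mathbb R$. There are a nonexpansive self-mapping $\mathcal T$ of $\mathcal P_p(C)$ with fixed points and a field $g(x)=x-u$ such that $\pi_\lambda$ has no limit as $\lambda\downarrow0$. Moreover, for $\varepsilon_n=1/(n+1)$, the sequence $\{\mu_n\}$ fails to converge from every initial law. For $p=1$, the mapping $\mathcal T$ is given by a Markov kernel.*

*Proof.* For $s>0$, put $\phi(s)=\frac12+\frac14\sin\log s$ and $\psi(s)=s\phi(s)$, and let $\psi(0)=0$. Then $0\le\psi'\le1$.

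For $p=1$, take $u=(0,1)$. Define the 1-Lipschitz function

$$h(s,t)=\min\{1,\max\{s,\psi(|t|)\}\},$$

which has values in $[0,1]$. Put

$$q(\mu)=\int h\,d\mu,\qquad\mathcal T\mu=(1-q(\mu))\,\delta_{(0,0)}+q(\mu)\,\delta_{(1,0)} .$$

Then $W_1(\mathcal T\mu,\mathcal T\nu)=|q(\mu)-q(\nu)|\le W_1(\mu,\nu)$, and $\delta_{(0,0)}$ is fixed. For $\varepsilon\le\frac12$, the descent step moves the two atoms to $(0,\varepsilon)$ and $(1-\varepsilon,\varepsilon)$, where $h$ equals $\psi(\varepsilon)$ and $1-\varepsilon$. Hence

$$q(\Phi_\varepsilon\mathcal T\mu)=q(\mu)+\varepsilon\,\Lambda(q(\mu),\phi(\varepsilon)), \tag{23}$$

with $\Lambda(q,v)=(1-q)v-q$.

For $p=\infty$, take $u=0$. Let $a$ and $b$ be the least and greatest points of the support of $\mu$. Both are 1-Lipschitz functions of $\mu$ for $W_\infty$. Put

$$q(\mu)=a-\psi\big((1+a-b)^+\big),\qquad\mathcal T\mu=\tfrac12\big(\delta_{q(\mu)}+\delta_{q(\mu)+1}\big).$$

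As a function of $(a,b)$, $q$ is nondecreasing in each variable and commutes with adding the same constant to both. It is therefore 1-Lipschitz in the maximum norm. Thus $\mathcal T$ is nonexpansive, and it fixes $\frac12(\delta_0+\delta_1)$. Direct substitution gives (23) with $\Lambda(q,v)=-q-v$.

In both cases $q$ is continuous, and there is no real $\bar q$ for which $\Lambda(\bar q,\cdot)$ vanishes on all of $[\frac14,\frac34]$. By (23), $\Lambda(q(\pi_\lambda),\phi(\lambda))=0$. Since $\phi$ takes every value in $[\frac14,\frac34]$ arbitrarily near zero, $\pi_\lambda$ has no limit.

Finally, suppose that $q(\mu_n)\to\bar q$. Fix $t>0$, sum (23) over $e^{2\pi k}\le n+1\le e^{2\pi k+t}$, and let $k\to\infty$. We obtain

$$\int_0^t\Lambda\big(\bar q,\tfrac12-\tfrac14\sin s\big)\,ds=0\qquad(t>0).$$

This forces $\Lambda(\bar q,\cdot)$ to vanish on $[\frac14,\frac34]$, a contradiction. □

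The last two examples exhibit the obstacles mentioned in the Introduction.

**Example 17.** On $\mathbb R^2=\mathbb C$, for $x=|x|e^{i\vartheta}$, let $Q_x$ be the uniform law on the points $\pm|x|e^{i\vartheta/2}$. Halving an angle in $[0,\pi]$ while keeping the moduli does not increase the distance, so (17) holds for every $p$. The chain preserves the modulus, so Theorem 14 applies.

However, for $1<p<\infty$ there is no Lipschitz mapping $\widehat T:E\to E$ with $[\widehat TX]=\mathcal T[X]$. Otherwise, evaluating $\widehat T$ on constants, we would obtain a Lipschitz curve

$$\zeta_\vartheta=e^{-i\vartheta/2}\,\widehat T(e^{i\vartheta}),\qquad0\le\vartheta\le2\pi,$$

of $\{\pm1\}$-valued random variables. Then $\mathbb P(\zeta_\vartheta\ne\zeta_{\vartheta'})=O(|\vartheta-\vartheta'|^p)$. Subdividing $[0,2\pi]$ and using $p>1$ gives $\zeta_{2\pi}=\zeta_0$ almost surely. But $\zeta_{2\pi}=-\zeta_0$ by definition.

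**Example 18.** In $\mathcal P_2(\mathbb R^2)$, write $\mathsf s(v)=\frac12(\delta_v+\delta_{-v})$, so that

$$W(\mathsf s(v),\mathsf s(v'))=\min\{|v-v'|,|v+v'|\}.$$

For $0\le t\le1$, put $v_t=(1-t,t)$ and $\nu_t=\mathsf s(v_t)$. Then $W(\nu_t,\nu_{t'})=\sqrt2\,|t-t'|$. The mapping

$$\mathcal T\mu=\nu_{\min\{1,\,W(\mu,\nu_0)/\sqrt2\}}$$

is nonexpansive, and $F(\mathcal T)=\{\nu_t:0\le t\le1\}$. This set is not convex, since it omits the midpoint $\mathsf s((\frac12,-\frac12))$ of $\nu_0$ and $\nu_1$.

Let $g(x_1,x_2)=(x_1-2x_2,\,2x_1+x_2)$, and let $\zeta$ be a uniformly distributed sign. The optimal pair $(Z,Y)=(\zeta v_0,\zeta v_t)$ gives $\langle GZ,Y-Z\rangle=t\ge0$, so $\nu^*=\nu_0$. The pair $(\zeta v_0,-\zeta v_1)$ is also optimal for $(\nu_0,\nu_1)$, and it gives the value $-3$. Therefore problem (5) would have no solution if "some optimal pair" were replaced by "every optimal pair."
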